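\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\wid}{\mathsf W}
\newcommand{\dref}{\delta_{\mathrm{ref}}}
\newcommand{\tW}{\widetilde W}

\title{Polynomial Scaling of Neural Operators for\\ Structured Families of BSDEs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

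\begin{document}
\maketitle

\begin{abstract}
Neural operators can need exponentially many parameters to approximate a general Lipschitz operator. Furuya and Kratsios showed that polynomially many suffice for a structured family of non-Markovian backward stochastic differential equations (BSDEs) with random terminal time, and for the associated semilinear elliptic equations.

We give a short, self-contained proof of both theorems. In the elliptic part, one cutoff and one local Taylor approximation of the Green kernel replace an extension operator and a dyadic decomposition. In the stochastic part, a maximum principle obtained by completing a square replaces the change of measure and the energy estimates. The scaling exponents are unchanged. The proof uses three derivatives instead of four, gives a network of width seven, and bounds the stochastic error in $L^2$ instead of $L^1$.
\end{abstract}

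\section{Introduction}

A neural operator (NO) is a network whose inputs and outputs are functions, so one NO can solve a whole family of equations. Its size matters as much as its existence. For operators known only to be Lipschitz or $C^r$, the number of parameters needed for accuracy $\varepsilon$ can be exponential in a power of $1/\varepsilon$~\cite{LS}. Polynomial bounds must therefore use the structure of the equations. Furuya and Kratsios~\cite{FK} obtained such bounds for a family of BSDEs, and this paper simplifies their proof.

\subsection{The Landscape: Polynomial Scaling from Fixed-Point Iterations}

One way to obtain small NOs is to let the layers carry out a Picard iteration, with the Green kernel replaced by a finite expansion. This is done in~\cite{FK} for elliptic equations and in~\cite{FTO} for parabolic ones. Later work applies the method to second-order BSDEs, with a different architecture and a Markovian forward process~\cite{FKPR}, to reaction--diffusion systems~\cite{FOW}, and to Dirichlet-to-Neumann maps~\cite{KAFW}. The benefit of separating out the singular part of the Green kernel is quantified for kernel methods in~\cite{CDRZ}. These works concern other equations or other models. We know of no proof of the theorems of~\cite{FK} besides the original, and we compare our argument with that one.

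\subsection{Main Contribution: No Extension Operator and No Change of Measure}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space whose filtration satisfies the usual conditions. Let $\D\subset\R^d$ be a bounded domain, $x_0\in\D$, and $\beta$ a bounded predictable process. Put
\begin{gather}
X_t=x_0+\int_0^t[\mu(X_s)+\Sigma(X_s)\beta_s]\,ds+\int_0^t\Sigma(X_s)\,dW_s,
\qquad \tau=\inf\{t:X_t\notin\D\},\label{eq:X}\\
R_t=\exp\Big(\int_0^{t\wedge\tau}\beta_s^\top dW_s+\frac12\int_0^{t\wedge\tau}|\beta_s|^2ds\Big).\notag
\end{gather}
The BSDEs of~\cite{FK}, indexed by a source $f_0$ and boundary data $g$, are
\begin{equation}\label{eq:BSDE}
\begin{split}
Y_t=R_\tau g(X_\tau)&+\int_{t\wedge\tau}^\tau\Big[R_s\big(\alpha(X_s,Y_s/R_s)-f_0(X_s)\big)-2Z_s\beta_s+|\beta_s|^2Y_s\Big]ds\\
&-\int_{t\wedge\tau}^\tau Z_s\,dW_s .
\end{split}
\end{equation}
The associated elliptic problems are
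\begin{equation}\label{eq:PDE}
\cL u+\alpha(\cdot,u)=f_0\ \text{ in }\D,\qquad u=g\ \text{ on }\partial\D .
\end{equation}
We keep the plan of~\cite{FK}: approximate $u$ in $C^1$ by a Picard iteration, then express $(Y,Z)$ through $u$. This plan has two substantial steps, and we replace the argument for each.

\paragraph{Approximating the kernel.}
The kernel to be expanded may blow up on the diagonal, and it is defined only on $\D\times\D$. In~\cite{FK} it is split into dyadic shells, each of which is extended to $\R^{2d}$, cut off again, and projected onto wavelets. We cut it off once, at the mesh size $h$, and compute each coefficient from a quadratic Taylor polynomial taken inside the domain. Polynomials need no extension. The error of this approximation is at most $Ch^2(h+|x-y|)^{-d-1}$ pointwise, and its integral in $y$ is $O(h)$.

\paragraph{Identifying the BSDE solution.}
In~\cite{FK}, uniqueness is proved under a Girsanov measure, which must first be constructed up to the unbounded time $\tau$. We stay under the original measure. For a bounded process $U$ and large $\lambda$, the It\^o correction in $e^{\lambda U}$ absorbs the term containing $\beta$. The resulting maximum principle gives both $\tau<\infty$ and uniqueness.

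\medskip
The tools are classical. Approximants built from Taylor data and polynomial reproduction go back to de Boor and Fix~\cite{dBF} and Strang and Fix~\cite{SF}. Taylor expansion of a kernel away from its diagonal underlies~\cite{BCR}, and local Taylor polynomials give low-rank kernels for operator learning in~\cite{LYZ}. Exponential changes of variable are standard for quadratic BSDEs~\cite{Kob}. The link between elliptic equations and BSDEs with random terminal time is developed in~\cite{DP}. Our network uses exact multiplication by rectified quadratic units and Horner's rule, as in~\cite{LTY,LTY2}. The barrier function, the normalization by $R$, and the final moment estimate follow~\cite{FK} and are proved again here.

\subsection{Organization of Paper}
Sections~\ref{s:prelim} and~\ref{s:NO} fix the hypotheses and the architecture, and Section~\ref{s:main} states the theorems. Section~\ref{s:ex} gives an example, and Section~\ref{s:disc} compares the two proofs. The proofs are in Section~\ref{s:proofs}. They invoke no result of~\cite{FK}.

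\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
The vectors $W_t,\beta_t$ are columns, while $Z_t$ and gradients are rows. We write $X^\tau_t=X_{t\wedge\tau}$, and $\nabla^iF$ for the array of all derivatives of $F$ of order $i$. Set
\[
\|v\|_{C^1}=\|v\|_\infty+\|\,|\nabla v|\,\|_\infty,\qquad
\|v\|_{1,\infty}=\|v\|_\infty+\sum_{i=1}^d\|\partial_iv\|_\infty,
\]
so that $\|v\|_{C^1}\le\|v\|_{1,\infty}$. For a kernel $E$ on $\D\times\D$, set
\[
K_Ef(x)=\int_\D E(x,y)f(y)\,dy,\qquad
\|E\|_\cK=\sum_{|\nu|\le1}\operatorname*{ess\,sup}_{x\in\D}\int_\D|\partial_x^\nu E(x,y)|\,dy .
\]
A \emph{classical} solution is one in $C^2(\D)\cap C^1(\Db)$. The letter $C$ denotes constants that depend only on the domain, the kernel bounds, the nonlinearity and the wavelet basis.

\subsection{Structural Assumptions}
Each assumption below is implied by its counterpart in~\cite[Section~2.2]{FK}.

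\subsubsection{Structure for the Elliptic Equation}
For the elliptic results, $\partial\D$ is smooth and $3\le d<p<\infty$.

\begin{assumption}[Green operator]\label{a:green}
The Dirichlet Green kernel of $\cL$ is $G=\Phi+\Psi$. Off the diagonal of $\Db\times\Db$, the following derivatives are continuous and satisfy
\begin{equation}\label{eq:green}
|\nabla_x^i\Phi|\le C|x-y|^{2-d-i}\quad(i\le1),\qquad
|\nabla_{x,y}^i\Psi|\le C|x-y|^{2-d-i}\quad(i\le3).
\end{equation}
If $f$ is bounded and locally H\"older, then $K_Gf$ is the unique classical solution of $\cL v=-f$, $v|_{\partial\D}=0$. Each $g\in H^{(d+3)/2}(\partial\D)$ has a lift $w_g$ which solves $\cL w_g=0$, $w_g|_{\partial\D}=g$ classically and satisfies $\|w_g\|_{C^1}\le C_S\|g\|_{H^{(d+3)/2}}$.
\end{assumption}

\begin{assumption}[Polynomial nonlinearity near zero]\label{a:poly}
For some $\delta_0>0$, $H\ge3$ and $a_2,\dots,a_H\in C^3(\Db)$, we have $\alpha(x,t)=\sum_{i=2}^Ha_i(x)t^i$ whenever $|t|<\delta_0$.
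\end{assumption}

\begin{assumption}[Small data]\label{a:small}
With $M=\|G\|_\cK$, the number $0<\delta\le\min\{1,\delta_0/2\}$ satisfies
\[
\Big(C_S+M+M\sum_i\|a_i\|_\infty\Big)\delta\le\frac12,\qquad
M\delta\sum_ii\|a_i\|_\infty\le\frac12 .
\]
The data class $\mathcal X_\delta$ consists of all $(f_0,g)\in W^{1,\infty}(\D)\times H^{(d+3)/2}(\partial\D)$ with both norms at most $\delta^2$. It contains the class $\mathcal X_{1,\delta,K}$ of~\cite{FK} for every $K$.
\end{assumption}

We use the smoothness of the boundary through the Sobolev embedding and the following fact.
\begin{itemize}
\item[(Q)] Any two points $z,z'$ of $\D$ are joined in $\D$ by a path of length at most $C|z-z'|$. The same holds in $\D\times\D$.
\end{itemize}
To see this, cover $\Db$ by finitely many open sets, each meeting $\D$ in a bi-Lipschitz image of a convex set. This handles pairs closer than a Lebesgue number of the cover. As $\D$ is connected, chains of these sets join all other pairs by paths of bounded length. In $\D\times\D$, move one factor at a time.

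\subsubsection{Structure for the BSDE}

\begin{assumption}[Forward process]\label{a:forward}
The coefficients $\mu,\Sigma$ are Lipschitz, and $X$ is a continuous solution of~\eqref{eq:X}. Almost surely $|\beta_t|\le B$ for all $t$, where $B$ is a constant. On $\Db$ we have $\Sigma\Sigma^\top\ge\lambda_*I$ with $\lambda_*>0$, and
$\cL v=\nabla v\,\mu+\frac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2v)$.
\end{assumption}

Let $\mu_*$ and $\Sigma_*$ be the maxima of $|\mu|$ and $\|\Sigma\|_{\rm op}$ on $\Db$, and let $[a_-,a_+]$ be the range of $x_1$ on $\Db$. Put
\[
\kappa_0=\frac{2(\mu_*+1)}{\lambda_*},\qquad
m_0=\frac{e^{\kappa_0(a_+-a_-)}-1}{\kappa_0},\qquad
C_T=2e^{3B^2T/2}(1+\Sigma_*+B).
\]

\begin{assumption}[Small solutions]\label{a:ref}
The function $\alpha$ is continuous on $\Db\times\R$. There are $\dref>0$ and $\ell<1/m_0$ such that $\alpha(x,\cdot)$ is $\ell$-Lipschitz on $[-\dref,\dref]$ for every $x\in\Db$.
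\end{assumption}

As in~\cite{FK}, a solution of~\eqref{eq:BSDE} is \emph{admissible} if $Y$ is continuous, adapted and constant after $\tau$, $Z$ is predictable and zero after $\tau$, and almost surely
\[
\int_0^t|Z_s|^2ds<\infty\quad\text{and}\quad|Y_t/R_t|\le\dref\qquad\text{for all }t .
\]
Uniqueness of $Z$ means uniqueness $dt\otimes d\mathbb P$-almost everywhere.

\subsection{Background on Wavelets}\label{s:wavelets}
We use the frame for which the elliptic theorem is proved in~\cite[Lemmas~3 and~4]{FK}. Take a compactly supported orthonormal wavelet basis of $L^2(\R)$ whose scaling function $\theta$ is at least $C^2$. The frame $\varphi=(\varphi_n)$ consists of the restrictions to $\D$ of the tensor-product scaling functions of level $0$ and wavelets of levels $0,1,2,\dots$. For a mesh size $h=2^{-j}\le1$ and $m\in\mathbb Z^q$, put
\[
\theta_m(z)=\prod_{i=1}^q\theta(z_i/h-m_i),\qquad
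c_m(P)=h^{-q}\int_{\R^q}P\,\theta_m .
\]
We need two textbook properties~\cite[Chapters~2 and~3]{Meyer}.
\begin{itemize}
\item[(W1)] For $q=d$, all the restrictions $\theta_m|_\D$ lie in a space $V_h$ spanned by at most $Ch^{-d}$ frame elements. These are the scaling functions of level $0$ and the wavelets of levels below $j$ whose supports meet $\D$.
\item[(W2)] Every polynomial $P$ on $\R^q$ of degree at most two satisfies $P=\sum_mc_m(P)\theta_m$.
\end{itemize}
In particular, $1\in V_h$.

\section{The Structure-Informed Neural Operator}\label{s:NO}

\subsection{The PDE Build}
The following is~\cite[Definition~2]{FK}, written one channel at a time. The activation is $\sigma(t)=\max\{t,0\}^2$.

\begin{definition}[Neural operator]
Let $V$ be the span of at most $N$ frame elements. A \emph{form} in the functions $v_1,\dots,v_n$ is an expression
\[
b+\sum_{i=1}^n\big(c_iv_i+c_i'K_\Phi v_i+K_{E_i}v_i\big),\qquad b\in V,\quad c_i,c'_i\in\R,\quad E_i\in V\otimes V .
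\]
A \emph{layer} maps channels $v_1,\dots,v_n$ to new channels. Each new channel is $\sigma$ of a form plus a linear combination of the $v_i$, called the skip connection. The class $\mathcal{NO}^{L,\wid}_N$ consists of the maps $W^{s,p}(\D)^2\to W^{s,p}(\D)$ given by $L$ layers of at most $\wid$ channels each, followed by one form.
\end{definition}

In~\cite{FK} the frame elements may also be pulled back from a frame on $\D^k$ by an injective linear map $\R^d\to\R^{dk}$; the integer $k$ is the \emph{lifting dimension}. Theorem~\ref{t:BSDE} allows any $s$, $p$, frame and $k$. Theorem~\ref{t:PDE} uses $s=k=1$ and the frame of Section~\ref{s:wavelets}.

\subsection{The BSDE Build}

\begin{definition}[Stochastic adapter and FBNO]
For $v\in C^1(\Db)$, let $\mathcal A(v)=(Y^v,Z^v)$ be the predictable pair
\[
Y^v_t=R_t\,v(X_t^\tau),\qquad
Z_t^v=\mathbf 1_{\{t\le\tau\}}R_t\big[(\nabla v\,\Sigma)(X^\tau_t)+v(X^\tau_t)\beta_t^\top\big].
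\]
A \emph{forward--backward neural operator} (FBNO) of size $(L,\wid,N)$ is a map $(f_0,g)\mapsto\mathcal A(\Gamma(f_0,w_g))$, where $\Gamma\in\mathcal{NO}^{L,\wid}_N$ has outputs in $C^1(\Db)$ on the data considered.
\end{definition}

\section{Main Results}\label{s:main}
The three statements below contain Theorem~1, Theorem~2 and Corollary~1 of~\cite{FK}, respectively.

\subsection{Families of BSDEs}
Let $\mathcal I\subset C(\Db)\times C(\partial\D)$ be a set of data for which $w_g$ is defined and $(f_0,w_g)\in W^{s,p}(\D)^2$. Suppose that for each datum in $\mathcal I$, problem~\eqref{eq:PDE} has a classical solution $u_{f_0,g}$ bounded in absolute value by $\dref$. Suppose also that for each $0<\eta<1$ there is $\Gamma_\eta\in\mathcal{NO}^{L_\eta,\wid_\eta}_{N_\eta}$, with outputs in $C^1(\Db)$ on $\mathcal I$, such that
\begin{equation}\label{eq:premise}
\begin{gathered}
\sup_{(f_0,g)\in\mathcal I}\|u_{f_0,g}-\Gamma_\eta(f_0,w_g)\|_{C^1}\le\eta,\\
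L_\eta\le C_L(1+\log(1/\eta)),\qquad \wid_\eta\le C_W,\qquad N_\eta\le C_N\eta^{-1/r}.
\end{gathered}
\end{equation}
Here the frame, $k$, and $r,C_L,C_W,C_N>0$ are fixed.

\begin{theorem}[Polynomial scaling for BSDEs]\label{t:BSDE}
Under these hypotheses and Assumptions~\ref{a:forward} and~\ref{a:ref}, the pair $(Y,Z)=\mathcal A(u_{f_0,g})$ is the unique admissible solution of~\eqref{eq:BSDE} for each $(f_0,g)\in\mathcal I$. For all $T>0$ and $0<\varepsilon<1$, there is an FBNO whose output $(\widehat Y,\widehat Z)$ satisfies
\begin{equation}\label{eq:main}
\sup_{(f_0,g)\in\mathcal I}\Big\|\sup_{t\le T\wedge\tau}\big(|\widehat Y_t-Y_t|+|\widehat Z_t-Z_t|\big)\Big\|_{L^2(\mathbb P)}\le\varepsilon ,
\end{equation}
and hence the same bound in $L^1(\mathbb P)$. It has lifting dimension $k$ and size $(L_\eta,\wid_\eta,N_\eta)$ with $\eta=\varepsilon/C_T$, so that
\[
L\le C_L(1+\log(C_T/\varepsilon)),\qquad \wid\le C_W,\qquad N\le C_NC_T^{1/r}\varepsilon^{-1/r}.
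\]
\end{theorem}

\subsection{Families of Semilinear Elliptic PDEs}
The next theorem supplies the operators required in~\eqref{eq:premise}.

\begin{theorem}[Polynomial scaling for elliptic equations]\label{t:PDE}
Suppose Assumptions~\ref{a:green}--\ref{a:small} hold. For each $(f_0,g)\in\mathcal X_\delta$, problem~\eqref{eq:PDE} has exactly one classical solution $u_{f_0,g}$ with $\|u_{f_0,g}\|_\infty\le\delta$, and this solution satisfies $\|u_{f_0,g}\|_{C^1}\le\delta/2$. For every $0<\varepsilon<1$ there is $\Gamma_\varepsilon\in\mathcal{NO}^{L,\wid}_N$, mapping $W^{1,p}(\D)^2$ to $W^{1,p}(\D)$ and with outputs in $C^1(\Db)$ on $\mathcal X_\delta$, such that
\[
\sup_{(f_0,g)\in\mathcal X_\delta}\|u_{f_0,g}-\Gamma_\varepsilon(f_0,w_g)\|_{1,\infty}\le\varepsilon .
\]
With $J=\lceil\log_2(2/\varepsilon)\rceil$, its size is
\[
L=(H+1)J,\qquad \wid=7,\qquad N\le C\varepsilon^{-d},\qquad k=1 .
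\]
\end{theorem}

The sizes in~\cite{FK} are $L=2+(5H-2)J$ and $\wid\le4(H+5)$. Appending identity layers to our network gives exactly that depth.

\begin{corollary}[FBNO approximation with $k=1$]\label{c:both}
Suppose Assumptions~\ref{a:green}--\ref{a:ref} hold and $\delta\le\dref$. For all $T>0$ and $0<\varepsilon<1$, the bound~\eqref{eq:main} holds on $\mathcal I=\mathcal X_\delta$ for an FBNO with
\[
L=(H+1)\lceil\log_2(2C_T/\varepsilon)\rceil,\qquad\wid=7,\qquad N\le CC_T^d\varepsilon^{-d},\qquad k=1 .
\]
\end{corollary}

Each layer has $O(N^2)$ parameters, so for fixed $T$ the total is $O(\varepsilon^{-2d}\log(1/\varepsilon))$.

\section{Example: Why a Cutoff Is Needed}\label{s:ex}
Even for the Laplacian, the kernel $\Psi$ is unbounded.

\begin{example}[The unit ball]
Let $\cL=\Delta$ on the unit ball, and let $\Phi=\gamma_d|x-y|^{2-d}$ be the Newtonian kernel. The method of images gives
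\[
\Psi=-\gamma_dQ^{(2-d)/2},\qquad Q=|x-y|^2+(1-|x|^2)(1-|y|^2).
\]
Thus $\Psi(x,x)$ blows up at the boundary. The polynomial $Q$ satisfies $|\nabla Q|^2=4(|x|^2+|y|^2)Q$. The chain rule then gives $|\nabla^i\Psi|\le CQ^{(2-d-i)/2}\le C|x-y|^{2-d-i}$ for $i\le3$, as required in~\eqref{eq:green}.
\end{example}

\section{Discussion}\label{s:disc}

\subsection{What Has Been Removed}
Part of the length of~\cite{FK} comes from proofs of textbook facts, such as Doob's inequality and (W2). We quote these facts and do not count that as a simplification. The changes to the argument itself are as follows.

\begin{center}\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.48\textwidth}p{0.30\textwidth}@{}}
\toprule
Step & In~\cite{FK} & Here\\
\midrule
Boundary & A $C^4$ extension operator, applied in each variable (Lemma~2) & Taylor polynomials at interior points\\[3pt]
Diagonal & Dyadic shells, each extended, localized and projected, then summed (Lemma~5) & One cutoff and one integral\\[3pt]
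Network & $H+5$ registers, with separate initialization, product, accumulation and integral layers (Proposition~4) & Four registers and one kind of layer\\[3pt]
Factor $\beta$ & Girsanov's theorem on $[0,n]$, then a limit of densities at $\tau$ (Lemma~10) & Completing a square\\[3pt]
Uniqueness & An energy estimate, a terminal martingale limit, a conditional representation and a contraction (Proposition~2) & One comparison with the barrier\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Scope}
Proposition~2 of~\cite{FK} also records properties of the Girsanov measure. They are auxiliary to the approximation theorems, and we neither use nor reprove them. We do not improve the exponent $d$ in the bound for $N$.

\section{Proofs}\label{s:proofs}

\subsection{Approximating the Elliptic Solution Operator}

\subsubsection{Green potentials}
Write $\rho=|x-y|$. Fix a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $E^{[h]}=\chi(\rho/h)E$ for $0<h\le1$. The derivatives of $\chi(\rho/h)$ of order $i\ge1$ are supported where $h\le\rho\le2h$, so they are $O(\rho^{-i})$. By Leibniz's rule,
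\begin{equation}\label{eq:cut}
\Phi^{[h]}\text{ and }\Psi^{[h]}\text{ satisfy \eqref{eq:green} with a constant independent of }h .
\end{equation}
The next lemma is the usual cutoff argument for potentials; compare~\cite[Lemma~4.1]{GT} and~\cite[Lemma~1]{FK}.

\begin{lemma}[Cutoff]\label{l:cut}
For $E\in\{\Phi,\Psi\}$, we have $\|E\|_\cK\le C$ and $\|E-E^{[h]}\|_\cK\le Ch$. If $E$ is a linear combination of $\Phi$, $\Psi$ and a kernel in $C^1(\Db\times\Db)$, then $K_E$ maps $L^\infty(\D)$ to $C^1(\Db)$, and $\|K_Ef\|_{1,\infty}\le\|E\|_\cK\|f\|_\infty$.
\end{lemma}

\begin{proof}
Let $E\in\{\Phi,\Psi\}$. Since $\D$ is bounded, $E$, $E^{[h]}$ and their $x$-gradients are $O(\rho^{1-d})$. The two kernels agree for $\rho\ge2h$, and $\int_{|y|\le t}|y|^{1-d}dy=Ct$. This proves the first two bounds, with estimates valid at every $x$.

For bounded $f$, the function $K_{E^{[h]}}f$ lies in $C^1(\Db)$ and may be differentiated under the integral. As $h\to0$, it and its gradient converge uniformly to $K_Ef$ and $K_{\nabla_xE}f$. Hence $K_Ef\in C^1(\Db)$ and $\nabla K_Ef=K_{\nabla_xE}f$. This identity also holds for $C^1$ kernels, is linear in $E$, and gives the last bound.
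\end{proof}

\subsubsection{Local wavelet approximation}

\begin{lemma}[Approximation from Taylor polynomials]\label{l:taylor}
Let $\cU$ be $\D$ or $\D\times\D$, let $F\in C^3(\overline\cU)$, and let $h=2^{-j}\le1$. There is a finite linear combination $I_hF$ of the $\theta_m$ such that, for every $z\in\cU$,
\[
|(I_hF-F)(z)|+|\nabla(I_hF-F)(z)|\le Ch^2\omega(z),\qquad
\omega(z)=\sup_{z'\in\cU,\ |z'-z|\le Ch}|\nabla^3F(z')| .
\]
\end{lemma}

\begin{proof}
Let $\Pi_aF$ be the quadratic Taylor polynomial of $F$ at $a$. The support $S_m$ of $\theta_m$ has diameter at most $Ch$. For each $m$ such that $S_m$ meets $\cU$, fix $z_m\in S_m\cap\cU$. Summing over these $m$, define
\[
I_hF=\sum_mc_m(\Pi_{z_m}F)\,\theta_m .
\]
The map $I_h$ is linear, and by (W2) it reproduces quadratic polynomials on $\cU$.

Fix $z\in\cU$. Subtracting $\Pi_zF$ from $F$ changes neither $I_hF-F$ nor $\omega$. We may therefore assume that $F$, $\nabla F$ and $\nabla^2F$ vanish at $z$, and it remains to bound $I_hF$ and its gradient there. Only the boundedly many $m$ with $z\in S_m$ contribute. For each of them, (Q) joins $z$ to $z_m$ by a path in $\cU$ of length at most $Ch$. Integrating along this path three times gives
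\[
|\nabla^iF(z_m)|\le Ch^{3-i}\omega(z),\qquad i=2,1,0 .
\]
Thus $|\Pi_{z_m}F|\le Ch^3\omega(z)$ on $S_m$, and so $|c_m(\Pi_{z_m}F)|\le Ch^3\omega(z)$. The claim follows because $|\theta_m|+|\nabla\theta_m|\le C/h$.
\end{proof}

\begin{proposition}[Kernel and coefficients]\label{p:kernel}
For $h=2^{-j}\le1$, there are $\Psi_h\in V_h\otimes V_h$ and $a_{i,h}\in V_h$ with
\[
\|\Psi-\Psi_h\|_\cK\le Ch,\qquad\|a_i-a_{i,h}\|_\infty\le Ch\quad(2\le i\le H).
\]
\end{proposition}

\begin{proof}
Take $a_{i,h}=I_ha_i$ and $\Psi_h=I_h\Psi^{[h]}$. These lie in the stated spaces by (W1), since $\theta_{(m,m')}(x,y)=\theta_m(x)\theta_{m'}(y)$. Lemma~\ref{l:taylor} gives the bound for $a_i$.

The kernel $\Psi^{[h]}$ vanishes for $\rho\le h$, so~\eqref{eq:cut} gives $|\nabla^3\Psi^{[h]}|\le C(h+\rho)^{-d-1}$. Moving $(x,y)$ by $Ch$ changes $h+\rho$ by at most a constant factor. Lemma~\ref{l:taylor} therefore yields
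\[
\|\Psi^{[h]}-\Psi_h\|_\cK\le Ch^2\int_{\R^d}\frac{dy}{(h+|y|)^{d+1}}\le Ch .
\]
Finally, $\|\Psi-\Psi^{[h]}\|_\cK\le Ch$ by Lemma~\ref{l:cut}.
\end{proof}

\subsubsection{The Picard map as a network}
For $(f_0,g)\in\mathcal X_\delta$, define the exact and approximate Picard maps
\[
\cT v=w_g+K_G\Big(\sum_{i=2}^Ha_iv^i-f_0\Big),\qquad
\cT_hv=w_g+K_{\Phi+\Psi_h}\Big(\sum_{i=2}^Ha_{i,h}v^i-f_0\Big).
\]
By Lemma~\ref{l:cut}, both map $C(\Db)$ to $C^1(\Db)$.

\begin{lemma}[One product per layer]\label{l:net}
For every $J\ge1$ there is $\Gamma\in\mathcal{NO}^{(H+1)J,\,7}_N$, with $N\le Ch^{-d}$, such that $\Gamma(f_0,w_g)=\cT_h^J(0)$ for all $(f_0,g)\in\mathcal X_\delta$.
\end{lemma}

\begin{proof}
Take $V=V_h$. We maintain four \emph{registers} $(f,w,v,\pi)$, each a fixed linear combination of the current channels. Initially they are $(f_0,w_g,0,0)$. A form in the registers is then also a form in the channels.

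One layer of width seven can overwrite any register by the product of two forms $P,Q$. Three channels copy the other registers through the skip connection, using $\sigma(0)=0$. The other four compute the terms on the right of
\[
4PQ=\sigma(P+Q)+\sigma(-P-Q)-\sigma(P-Q)-\sigma(Q-P).
\]
Put $a_{1,h}=0$, recall that $1\in V_h$, and perform the following $H+1$ products in order:
\[
\pi\leftarrow a_{H,h}\cdot v;\qquad
\pi\leftarrow(\pi+a_{i,h})\cdot v\quad(i=H-1,\dots,1);\qquad
v\leftarrow\big(w+K_{\Phi+\Psi_h}(\pi-f)\big)\cdot1 .
\]
The first $H$ are Horner's rule for $\pi=\sum_ia_{i,h}v^i$, so the last replaces $v$ by $\cT_hv$. Repeat this block $J$ times and output $v$.

It remains to check that $\Gamma$ maps all of $W^{1,p}(\D)^2$ to $W^{1,p}(\D)$. Since $p>d$, we have $W^{1,p}(\D)\subset L^\infty(\D)$, and composition with a $C^1$ function such as $\sigma$ preserves $W^{1,p}(\D)$~\cite[Chapter~7]{GT}. Forms preserve this space by Lemma~\ref{l:cut}.
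\end{proof}

\subsubsection{Completion of the proof of Theorem~\ref{t:PDE}}

\begin{proof}
Let $\mathcal B=\{v\in C(\Db):\|v\|_\infty\le\delta\}$. For $v,v'\in\mathcal B$ and $i\ge2$, we have $|v^i|\le\delta^2$ and $|v^i-(v')^i|\le i\delta|v-v'|$. Lemma~\ref{l:cut} and Assumption~\ref{a:small} give
\begin{equation}\label{eq:contract}
\|\cT v\|_{C^1}\le\delta/2,\qquad\|\cT v-\cT v'\|_{1,\infty}\le\tfrac12\|v-v'\|_\infty .
\end{equation}
So $\cT$ has a unique fixed point $u\in\mathcal B$, and $\|u\|_{C^1}\le\delta/2$. For $v\in\mathcal B\cap C^1(\Db)$, the function $\alpha(\cdot,v)-f_0=\sum_ia_iv^i-f_0$ is bounded and locally Lipschitz. By Assumption~\ref{a:green}, such a $v$ solves~\eqref{eq:PDE} classically if and only if $v=\cT v$. This proves existence and uniqueness.

For $v\in\mathcal B$,
\[
\cT_hv-\cT v=K_{\Psi_h-\Psi}\Big(\sum_ia_{i,h}v^i-f_0\Big)+K_G\Big(\sum_i(a_{i,h}-a_i)v^i\Big).
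\]
By Lemma~\ref{l:cut} and Proposition~\ref{p:kernel}, $\|\cT_hv-\cT v\|_{1,\infty}\le C_1\delta^2h$, where $C_1\ge1$ is independent of $h$, $\delta$ and the data. Choose $h=2^{-j}$ with $\varepsilon/8<C_1h\le\varepsilon/4$. The error is then at most $\min\{\delta/2,\varepsilon/4\}$. By~\eqref{eq:contract}, the iterates $v_n=\cT_h^n(0)$ stay in $\mathcal B$ and satisfy
\[
\|u-v_{n+1}\|_{1,\infty}\le\tfrac12\|u-v_n\|_\infty+\varepsilon/4 .
\]
Hence $\|u-v_J\|_{1,\infty}\le2^{-J}\delta+\varepsilon/2\le\varepsilon$. Lemma~\ref{l:net} gives one network that outputs $v_J\in C^1(\Db)$ for every datum, with $N\le Ch^{-d}\le C\varepsilon^{-d}$.
\end{proof}

\subsection{Passing to the BSDE Solution Operator}
From here on, Assumptions~\ref{a:forward} and~\ref{a:ref} are in force. We abbreviate $d\tW=dW+\beta\,dt$; the probability measure is always $\mathbb P$. Say that a continuous adapted process $U$ has \emph{$\beta$-drift} $a$ if
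\[
U_t=U_0+\int_0^{t\wedge\tau}a_s\,ds+\int_0^{t\wedge\tau}\xi_s\,d\tW_s ,
\]
where $a,\xi$ are predictable and $\int_0^{t\wedge\tau}(|a_s|+|\xi_s|^2)\,ds<\infty$ almost surely for every $t$. Since $dX=\mu(X)\,dt+\Sigma(X)\,d\tW$, It\^o's formula for a $C^2$ function $v$ reads
\begin{equation}\label{eq:ito}
dv(X)=\cL v(X)\,dt+(\nabla v\,\Sigma)(X)\,d\tW .
\end{equation}

\subsubsection{A maximum principle}

\begin{lemma}[Maximum principle]\label{l:max}
Let $U$ have $\beta$-drift $a$. Suppose that $|U|\le b$ and $a\ge\kappa$ before $\tau$, for constants $b$ and $\kappa>0$. Then $\E\tau<\infty$. If also $U_\tau\le0$, then almost surely $U_t\le0$ for all $t$.
\end{lemma}

\begin{proof}
Put $\lambda=1+B^2/\kappa$. Before $\tau$,
\[
de^{\lambda U}=\lambda e^{\lambda U}\Big(a+\xi\beta+\frac\lambda2|\xi|^2\Big)dt+\lambda e^{\lambda U}\xi\,dW .
\]
Completing the square gives $\xi\beta+\frac\lambda2|\xi|^2\ge-B^2/(2\lambda)\ge-\kappa/2$. So the coefficient of $dt$ is at least $c=\frac12\lambda\kappa e^{-\lambda b}>0$, and $e^{\lambda U_t}-c(t\wedge\tau)$ is a local submartingale. It is bounded on bounded time intervals, so it is a submartingale. Taking expectations gives $c\,\E[t\wedge\tau]\le e^{\lambda b}$ for all $t$, whence $\E\tau<\infty$.

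The process $e^{\lambda U}$ is then a bounded submartingale with limit $e^{\lambda U_\tau}$. If $U_\tau\le0$, we get $e^{\lambda U_t}\le\E[e^{\lambda U_\tau}\mid\mathcal F_t]\le1$ for each $t$, and hence for all $t$ by continuity.
\end{proof}

\subsubsection{Representation and stability}

\begin{proposition}[Feynman--Kac representation]\label{p:FK}
Let $f_0\in C(\Db)$, and let $u$ be a classical solution of~\eqref{eq:PDE} with $\|u\|_\infty\le\dref$. Then $\tau<\infty$ almost surely, and $\mathcal A(u)$ is the unique admissible solution of~\eqref{eq:BSDE}.
\end{proposition}

\begin{proof}
\emph{Exit time.} Consider the standard barrier (compare~\cite[Theorem~3.7]{GT})
\[
\psi(x)=\big(e^{\kappa_0(a_+-a_-)}-e^{\kappa_0(x_1-a_-)}\big)/\kappa_0 .
\]
On $\Db$ we have $0\le\psi\le m_0$ and
\[
\cL\psi=-e^{\kappa_0(x_1-a_-)}\Big(\mu_1+\frac{\kappa_0}2(\Sigma\Sigma^\top)_{11}\Big)\le-1 .
\]
By~\eqref{eq:ito}, Lemma~\ref{l:max} applies to $U=-\psi(X^\tau)$ and gives $\tau<\infty$.

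\emph{Normalization.} On $[0,\tau]$, substitute
\[
Y=R\bar Y,\qquad Z=R(\bar Z+\bar Y\beta^\top).
\]
Continuous paths are bounded on $[0,\tau]$, so $Z$ is pathwise square-integrable there exactly when $\bar Z$ is. We have $dR=R\beta^\top d\tW$. If $d\bar Y=-F\,dt+\bar Z\,d\tW$, the product rule and the identity $R\bar Z=Z-Y\beta^\top$ give
\[
dY=-RF\,dt+Z\,d\tW+R\bar Z\beta\,dt=-\big(RF-2Z\beta+|\beta|^2Y\big)dt+Z\,dW .
\]
Conversely, if $Y$ is an It\^o process then so is $Y/R$, and the same identity determines its coefficients. Admissible solutions of~\eqref{eq:BSDE} therefore correspond exactly to solutions on $[0,\tau]$ of
\begin{equation}\label{eq:norm}
d\bar Y=\big(f_0(X)-\alpha(X,\bar Y)\big)dt+\bar Z\,d\tW,\qquad\bar Y_\tau=g(X_\tau),\qquad|\bar Y|\le\dref .
\end{equation}

\emph{Existence.} Take $\bar Y=u(X)$ and $\bar Z=(\nabla u\,\Sigma)(X)$. Apply~\eqref{eq:ito} up to the exit times from $\{x\in\D:\operatorname{dist}(x,\partial\D)>1/n\}$, which increase to $\tau$. By~\eqref{eq:PDE}, this gives the differential identity in~\eqref{eq:norm} on $[0,\tau)$. Both integrands are bounded and $u\in C(\Db)$, so the identity extends to $\tau$ by continuity. As $X_\tau\in\partial\D$, the terminal condition holds. The corresponding pair $(Y,Z)$ is $\mathcal A(u)$.

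\emph{Uniqueness.} Let $(\bar Y,\bar Z)$ and $(\bar Y',\bar Z')$ solve~\eqref{eq:norm}. Let $\Delta$ be $\bar Y-\bar Y'$ stopped at $\tau$, and put $S=\|\sup_t|\Delta_t|\|_{L^\infty(\mathbb P)}\le2\dref$. Suppose that $S>0$, and choose $c$ with $\ell<c<1/m_0$. The $\beta$-drift of $\Delta$ has absolute value at most $\ell S$. Each of the two bounded processes
\[
U^\pm=\pm\Delta-cS\,\psi(X^\tau)
\]
therefore has $\beta$-drift at least $(c-\ell)S>0$. Also $U^\pm_\tau\le0$, because $\Delta_\tau=0$. Lemma~\ref{l:max} gives $U^\pm\le0$, so $S\le cm_0S<S$, a contradiction. Hence $\Delta=0$, and its quadratic variation $\int_0^\tau|\bar Z-\bar Z'|^2ds$ vanishes too.
\end{proof}

\begin{lemma}[Bound for the adapter]\label{l:adapter}
For $v\in C^1(\Db)$ and $T>0$,
\[
\Big\|\sup_{t\le T}\big(|Y^v_t|+|Z^v_t|\big)\Big\|_{L^2(\mathbb P)}\le C_T\|v\|_{C^1}.
\]
\end{lemma}

\begin{proof}
The supremum is measurable because, on a complete probability space, the projection of a jointly measurable subset of $[0,T]\times\Omega$ is measurable~\cite[Chapter~III]{DM}. By definition,
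\[
|Y^v_t|+|Z^v_t|\le(1+\Sigma_*+B)\|v\|_{C^1}R_t .
\]
Put $A_t=\int_0^{t\wedge\tau}|\beta_s|^2ds\le B^2t$. For every real $a$, the process
\[
\mathcal E^{(a)}_t=\exp\Big(a\int_0^{t\wedge\tau}\beta_s^\top dW_s-\frac{a^2}2A_t\Big)
\]
is a martingale of mean one, since Novikov's condition $\E e^{a^2A_t/2}<\infty$ holds. We have $R=\mathcal E^{(1)}e^{A}$ and $(\mathcal E^{(1)})^2=\mathcal E^{(2)}e^A$. Doob's $L^2$ inequality now gives
\[
\Big\|\sup_{t\le T}R_t\Big\|_{L^2}\le e^{B^2T}\Big\|\sup_{t\le T}\mathcal E^{(1)}_t\Big\|_{L^2}\le2e^{B^2T}\|\mathcal E^{(1)}_T\|_{L^2}\le2e^{3B^2T/2}.
\]
For the results of Novikov and Doob, see~\cite[Sections~3.5 and~1.3]{KS}.
\end{proof}

\subsubsection{Completion of the proof of Theorem~\ref{t:BSDE}}

\begin{proof}
Proposition~\ref{p:FK} identifies the solution as $\mathcal A(u_{f_0,g})$. Take $\eta=\varepsilon/C_T\in(0,1)$ and the FBNO $(f_0,g)\mapsto\mathcal A(\Gamma_\eta(f_0,w_g))$. Since $\mathcal A$ is linear, the error is $\mathcal A(\Gamma_\eta(f_0,w_g)-u_{f_0,g})$. Lemma~\ref{l:adapter} and~\eqref{eq:premise} bound it by $C_T\eta=\varepsilon$, uniformly on $\mathcal I$. The size and lifting dimension are those of $\Gamma_\eta$.
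\end{proof}

\subsection{Proof of Corollary~\ref{c:both}}

\begin{proof}
For $(f_0,g)\in\mathcal X_\delta$, both $f_0$ and $w_g$ lie in $W^{1,p}(\D)\subset C(\Db)$, and $g=w_g|_{\partial\D}$ is continuous. Theorem~\ref{t:PDE} gives a classical solution bounded by $\delta\le\dref$. Since $\|\cdot\|_{C^1}\le\|\cdot\|_{1,\infty}$, it also gives~\eqref{eq:premise} with $r=1/d$ and $k=1$. Theorem~\ref{t:BSDE} then applies, with the sizes of Theorem~\ref{t:PDE} at accuracy $\varepsilon/C_T$.
\end{proof}

\end{document}
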